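# Varying the complementarity function excludes false limits of a nonsmooth Newton method when $F'+G'$ is nonsingular

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton methods for the generalized complementarity problem GCP$(F,G)$ may converge to a stationary point of their merit function that is not a solution. For a fixed Kanzow–Kleinmichel function $\varphi_\lambda$, the condition on the Jacobians that prevents this is the $P_0$ property. We prove that a nonsolution at which $F'+G'$ is nonsingular is stationary for at most $n+3$ values of $\lambda$, and that $n$ values can occur. Hence the line-search Newton method cannot converge to such a point if its parameters have at least $n+4$ cluster points in $(0,4)$. If a scalar weight on $F$ is varied too, false limits are excluded for every continuously differentiable nonlinear complementarity problem. We also give a switching rule whose bounded sequences accumulate at a solution when $F'+G'$ is nonsingular and the $P_0$ property holds only near the set $\{F+G\ge0\}$. An example shows that nonsingularity alone does not force the iterates to converge.

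**Keywords** Generalized complementarity · Nonsmooth Newton · Merit functions · Spurious stationary points · Dynamic parameter

**Mathematics Subject Classification** 90C33 · 90C30 · 65K10 · 65H10

## 1 Introduction

Given continuously differentiable maps $F,G:\mathbb R^n\to\mathbb R^n$, the generalized complementarity problem GCP$(F,G)$ asks for a point $x$ with
$$F_i(x)\ge0,\qquad G_i(x)\ge0,\qquad F_i(x)G_i(x)=0,\qquad i=1,\dots,n.$$
The choice $G(x)=x$ gives the nonlinear complementarity problem (NCP). The functions of Kanzow and Kleinmichel [1],
$$\varphi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b,\qquad \lambda\in(0,4),$$
turn the problem into the system $\Phi_\lambda(x)=0$, where $\Phi_{\lambda,i}=\varphi_\lambda(F_i,G_i)$. Newton's method for this system is globalized by a line search on $\Psi_\lambda=\frac12\|\Phi_\lambda\|^2$.

For fixed $\lambda$, the accumulation points of this method are stationary for $\Psi_\lambda$ [1–3]. They are known to be solutions under a $P_0$ assumption or a related regularity condition; see [1, 2, 4] for the NCP and [5, 6] for the GCP. Without such an assumption, the method can converge to a nonsolution, which we call a *false limit*.

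Kanzow and Kleinmichel also proposed changing $\lambda$ during the run. Vivas, Pérez and Arias [3] extended the method to the GCP and tested this heuristic. On the Kojima–Shindo problem it succeeded from 96% of their random starting points, against 87% for a method with $\lambda=2$ and a different line search. They found no value of $\lambda$ that was best for all problems, and left the design of a better strategy open. Their theory treats constant $\lambda$.

Other remedies for false limits modify the problem, by proximal perturbation [7] or by a homotopy [8]. The idea of leaving a stationary point by changing the formulation appears as a heuristic in [9]. We know of no earlier theorem on the stationary points shared by the functions $\Psi_\lambda$.

In this paper we show that varying $\lambda$ gives guarantees that no fixed value can give.

1. A nonsolution at which $F'+G'$ is nonsingular is stationary for at most $n+3$ values of $\lambda$. Positive linear independence of the rows suffices for the bound $2n+2$ (Theorem 1).
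2. Consider a prescribed parameter sequence in a compact subinterval of $(0,4)$. It excludes false limits for all problems with nonsingular $F'+G'$, in all dimensions, if and only if it has infinitely many cluster points (Theorems 4 and 5). For the NCP, varying a weight as well removes every assumption beyond $F\in C^1$ (Corollary 1).
3. For almost every affine perturbation of a $C^2$ NCP with $n\ge3$, two values of $\lambda$ suffice (Theorem 2).
4. Suppose that $n\ge2$, the problem is solvable, the level sets are bounded and $F'+G'$ is everywhere nonsingular. Then piecewise descent paths for the family lead from every point to arbitrarily small neighborhoods of a solution (Theorem 3).
5. For a simple switching rule with bounded iterates, the $P_0$ assumption is needed only near $\{F+G\ge0\}$, provided $F'+G'$ is nonsingular elsewhere (Theorem 6).

Items 2 and 3 identify limits. They do not assert that a limit exists, and Example 2 shows that no parameter strategy can ensure convergence to a solution under nonsingularity alone.

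Section 2 collects definitions and auxiliary facts. Section 3 studies $\Psi_\lambda$ as a function of $\lambda$. Section 4 contains the algorithm and its convergence theory, Section 5 gives two examples, and Section 6 concludes.

## 2 Preliminaries

Put $\tau=\lambda/4$ and $\delta=1-\tau$. In the coordinates $u=a+b$, $v=a-b$,
$$\varphi_\lambda=R-u,\qquad R=\sqrt{\tau u^2+\delta v^2}.$$
Thus $\varphi_\lambda$ has the sign of $|v|-u$. Away from the origin,
$$\partial_u\varphi_\lambda=\frac{\tau u}{R}-1\in[-2,0),\qquad \partial_v\varphi_\lambda=\frac{\delta v}{R}\in[-1,1]. \tag{1}$$
We write $\psi_\lambda=\frac12\varphi_\lambda^2$ and
$$u(x)=F(x)+G(x),\qquad v(x)=F(x)-G(x),\qquad U(x)=F'(x)+G'(x).$$
A problem can be specified by the maps $u$ and $v$. Its solutions are the points with $u(x)=|v(x)|$.

**Definition 1** The set of *violated indices* at $x$ is $J(x)=\{i:u_i(x)\ne|v_i(x)|\}$. A stationary point of $\Psi_\lambda$ is *spurious* if it is not a solution.

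**Definition 2** The *$P_0$ condition* holds at $x$ if $D_1F'(x)+D_2G'(x)$ is nonsingular for all positive definite diagonal matrices $D_1,D_2$. The *S-condition* holds at $x$ if some $\xi\in\mathbb R^n$ satisfies
$$\nabla u_i(x)^T\xi>0\qquad\text{for all } i\in J(x). \tag{2}$$

For the NCP, the first condition says that $F'(x)$ is a $P_0$-matrix. By Gordan's theorem, the second says that the vectors $\nabla u_i(x)$, $i\in J(x)$, are positively linearly independent. It holds whenever $U(x)$ is nonsingular, and hence under the $P_0$ condition. For the NCP it can fail only if $F'(x)^T$ has the eigenvalue $-1$ with a nonnegative eigenvector.

As usual, $\partial_B\Phi_\lambda(x)$ is the set of limits of Jacobians taken at points of differentiability tending to $x$. The next lemma is essentially known [1, 3–5].

**Lemma 1**

(a) *The gradient $\nabla\Psi_\lambda(x)$ is jointly continuous on $\mathbb R^n\times(0,4]$, and $\nabla\Psi_4=4U^T\min(u,0)$. For $\lambda<4$ and $H\in\partial_B\Phi_\lambda(x)$, we have $\nabla\Psi_\lambda(x)=H^T\Phi_\lambda(x)$.*

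(b) *Let $\lambda\in(0,4)$. Away from the origin, $\partial_a\varphi_\lambda$ and $\partial_b\varphi_\lambda$ are nonpositive with negative sum. Both are negative where $\varphi_\lambda\ne0$.*

(c) *For $\lambda\in(0,4)$, a stationary point of $\Psi_\lambda$ that satisfies the $P_0$ condition is a solution.*

*Proof* (a) The derivatives (1) are bounded, and $\varphi_\lambda=0$ wherever $R=0$. This gives the continuity of $\nabla\psi_\lambda$. It also shows that the nondifferentiable components do not contribute to $H^T\Phi_\lambda$. Finally, $\psi_4=2\min(u,0)^2$.

(b) The two derivatives are $(\tau u\pm\delta v)/R-1$, and their sum is $2\partial_u\varphi_\lambda$. By Jensen's inequality, $\tau u\pm\delta v\le R$, with equality only if $u=\pm v\ge0$.

(c) By (b), $\nabla\Psi_\lambda=-(D_1F'+D_2G')^T\Phi_\lambda$ with positive diagonal $D_1,D_2$. The entries at nonviolated indices may be set to 1. ∎

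A solution $x_*$ is *BD-regular for $\lambda$* if all matrices in $\partial_B\Phi_\lambda(x_*)$ are nonsingular. The map $\Phi_\lambda$ is semismooth, and strongly semismooth if $F'$ and $G'$ are locally Lipschitz [1, 3]. The following result therefore applies.

**Lemma 2** [10] *Let $x_*$ be BD-regular for $\lambda$. For $x$ near $x_*$, the matrices $H\in\partial_B\Phi_\lambda(x)$ have uniformly bounded inverses, and*
$$\|x-H^{-1}\Phi_\lambda(x)-x_*\|=o(\|x-x_*\|).$$
*The right side is $O(\|x-x_*\|^2)$ if $F'$ and $G'$ are locally Lipschitz.*

Our main tool is a consequence of the classical rule of signs for Laplace transforms [11, Part V].

**Lemma 3** *Let $\kappa_1,\dots,\kappa_m\ge-1$ be distinct, and let*
$$g(\theta)=c+\sum_{j=1}^m\Big[A_j(\theta+\kappa_j)^{1/2}+B_j(\theta+\kappa_j)^{-1/2}\Big],$$
*where the coefficients are not all zero. Then $g$ has at most $2m$ zeros in $(1,\infty)$.*

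*Proof* We may assume that some $A_j$ or $B_j$ is nonzero. For $\theta>1$,
$$g'(\theta)=\frac1{2\sqrt\pi}\int_0^\infty s^{-1/2}e^{-\theta s}E(s)\,ds,\qquad E(s)=\sum_{j=1}^m(A_j-2B_js)e^{-\kappa_js}.$$
A sum of distinct real exponentials with nonzero polynomial coefficients of degrees $d_j$ has at most $\sum(d_j+1)-1$ real zeros, counted with multiplicity [11, Part V, Problem 75]. Hence $E$ changes sign at $\nu\le2m-1$ points of $(0,\infty)$.

Suppose that $g'$ vanishes at distinct points $\theta_0,\dots,\theta_\nu$. Choose a nontrivial combination $h(s)=\sum_l c_le^{-\theta_ls}$ that vanishes at the $\nu$ sign changes. By the same bound, these zeros are simple and $h$ has no others. Then $hE$ has constant sign and is not identically zero. But $\int_0^\infty s^{-1/2}hE\,ds=0$, a contradiction.

Thus $g'$ has at most $2m-1$ zeros, and Rolle's theorem gives the claim. ∎

## 3 The family $\Psi_\lambda$

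We first make the dependence of the gradient on $\lambda$ explicit. Put $\theta=1/\delta=4/(4-\lambda)\in(1,\infty)$.

**Lemma 4** *If $u\ne0$ and $\kappa=v^2/u^2-1$, then*
$$\begin{aligned}
\sqrt\theta\,\partial_u\psi_\lambda&=u\big(2\theta^{1/2}-\theta^{-1/2}\big)-|u|\big(2(\theta+\kappa)^{1/2}-(1+\kappa)(\theta+\kappa)^{-1/2}\big),\\
\sqrt\theta\,\partial_v\psi_\lambda&=v\,\theta^{-1/2}-\operatorname{sgn}(u)\,v\,(\theta+\kappa)^{-1/2}.
\end{aligned}$$
*If $u=0$, then $\sqrt\theta\,\partial_u\psi_\lambda=-|v|$ and $\sqrt\theta\,\partial_v\psi_\lambda=v\,\theta^{-1/2}$.*

*Proof* From $\psi_\lambda=\frac12(R^2+u^2)-uR$ we obtain
$$\partial_u\psi_\lambda=(1+\tau)u-R-\frac{\tau u^2}R,\qquad \partial_v\psi_\lambda=\delta v\Big(1-\frac uR\Big).$$
Substitute $\tau=1-1/\theta$, together with $R=|u|\sqrt{(\theta+\kappa)/\theta}$ if $u\neq0$ and $R=|v|/\sqrt\theta$ if $u=0$. ∎

The coefficient of $(\theta+\kappa)^{1/2}$ has the same sign for all $(u,v)$. This limits cancellation between different indices and leads to the main result.

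**Theorem 1** *Suppose that $x$ is not a solution of GCP$(F,G)$.*

(a) *If $\xi$ satisfies (2), then $\nabla\Psi_\lambda(x)^T\xi=0$ for at most $2n+2$ values of $\lambda\in(0,4)$. In particular, under the S-condition, $x$ is stationary for at most $2n+2$ values.*

(b) *If $U(x)$ is nonsingular, then $x$ is stationary for at most $n+3$ values of $\lambda\in(0,4)$.*

*Proof* All data are evaluated at $x$. Only the indices in $J=J(x)\ne\emptyset$ contribute to the gradient. For $i\in J$ with $u_i\ne0$, put $\kappa_i=v_i^2/u_i^2-1$. Let $K$ consist of these numbers and of $0$. Write $|K|=k+1$, so that $k\le n$.

For any $\xi$, put $\alpha=U\xi$. By Lemma 4,
$$g_\xi(\theta):=\sqrt\theta\,\nabla\Psi_\lambda(x)^T\xi=c+\sum_{\kappa\in K}\Big[A_\kappa(\theta+\kappa)^{1/2}+B_\kappa(\theta+\kappa)^{-1/2}\Big].$$
The coefficients depend linearly on $\xi$. With all sums restricted to $J$,
$$c=-\sum_{u_i=0}\alpha_i|v_i|,\qquad A_\kappa=-2\sum_{\kappa_i=\kappa}\alpha_i|u_i|\quad(\kappa\ne0),\qquad A_0=2\sum_i\alpha_iu_i-2\sum_{\kappa_i=0}\alpha_i|u_i|.$$

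(a) Here $\alpha_i>0$ on $J$. There are three cases.

- If $u_i=0$ for some $i\in J$, then $v_i\ne0$, and so $c<0$.
- If $\kappa_i\ne0$ for some $i\in J$, then $A_{\kappa_i}<0$.
- Otherwise $u_i=-|v_i|<0$ for every $i\in J$, and $A_0=-4\sum_i\alpha_i|u_i|<0$.

By Lemma 3, $g_\xi$ has at most $2k+2\le 2n+2$ zeros.

(b) Let $x$ be stationary for $N$ values. This number is finite by (a), and $N\le2$ if $k=0$. Suppose that $k\ge1$.

For each nonzero $\kappa\in K$, choose an index $i$ with $\kappa_i=\kappa$ and take $\xi=U^{-1}e_i$. The resulting function has $A_\kappa\ne0$, and $A_{\kappa'}=0$ for the other nonzero $\kappa'\in K$. We obtain $k$ functions with linearly independent coefficient vectors, all vanishing at the same $N$ points. Some nontrivial combination of them vanishes at $k-1$ further points. Lemma 3 gives $N+k-1\le2k+2$, so $N\le k+3\le n+3$. ∎

**Remark 1** Among conditions that involve only the Jacobians, $P_0$ is the exact one for a single $\lambda$. Positive linear independence of the rows of $U$ is the exact one for the whole family. Sufficiency is given by Lemma 1(c) and Theorem 1(a). For necessity we add constants to $F$ and $G$, as follows.

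Suppose that $y^T(D_1F'+D_2G')=0$ with $y\ne0$ and $D_1,D_2$ positive diagonal. The two zeros of $\varphi_\lambda$ divide the unit circle of the $(a,b)$-plane into two arcs, on which $\varphi_\lambda$ has opposite signs. Along each arc, $-\nabla\varphi_\lambda$ crosses the positive quadrant from one semiaxis to the other. By homogeneity, $\nabla\psi_\lambda$ takes every value in the open positive and negative quadrants, and it also takes the value $0$. We can therefore arrange $\nabla\psi_\lambda(F_i,G_i)=y_i(D_{1,ii},D_{2,ii})$ for all $i$. This makes $x$ a spurious stationary point.

Suppose instead that $U^Ty=0$ with $0\ne y\ge0$. If $F(x)=G(x)=-y$, then $\nabla\Psi_\lambda(x)=-2(1+\sqrt\tau)^2U^Ty=0$ for every $\lambda$.

The bound in Theorem 1(b) is optimal up to the additive constant.

**Proposition 1** *Let $\lambda^1,\dots,\lambda^n\in(0,4)$ be distinct, and put $\bar x=(-1,\dots,-1)$. There is a $C^\infty$ problem with $U\equiv I$, bounded level sets and the unique solution $0$, for which $\bar x$ is stationary for every $\Psi_{\lambda^j}$. Moreover, for every $\lambda\in(0,4)$, the Hessian of $\Psi_\lambda$ is positive definite on $B=\{x:\|x-\bar x\|\le1/2\}$.*

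*Proof* Let $\theta_j$ correspond to $\lambda^j$. By Lemma 3, the functions $\kappa\mapsto\theta_j^{-1/2}+(\theta_j+\kappa)^{-1/2}$ are linearly independent on $(1,\infty)$. Hence their matrix of values at suitable points $\kappa_1,\dots,\kappa_n>1$ is nonsingular.

Put $\bar v_i=\sqrt{1+\kappa_i}$. Let $P^j$ and $Q^j$ be the vectors with components $\partial_u\psi_{\lambda^j}$ and $\partial_v\psi_{\lambda^j}$ at $(u,v)=(-1,\bar v_i)$. By Lemma 4, the vectors $Q^j$ form a basis. So there is a matrix $V$ with $V^TQ^j=-P^j$ for all $j$. Define
$$u(x)=x,\qquad v(x)=\chi(x)\big(\bar v+V(x-\bar x)\big),$$
where $\chi$ is smooth, equals 1 near $B$, and has compact support in $\{x<0\}$. Then $\nabla\Psi_{\lambda^j}(\bar x)=P^j+V^TQ^j=0$. A solution satisfies $x=|v(x)|\ge0$, so it is $0$. The level sets are bounded because $v$ is bounded.

Where $u<0$ we have $\varphi_\lambda>0$ and $\nabla^2\psi_\lambda=\nabla\varphi_\lambda\nabla\varphi_\lambda^T+\varphi_\lambda\nabla^2R$. The matrix $\nabla^2R$ is positive semidefinite, with kernel spanned by $(u,v)$. Also $\nabla\varphi_\lambda^T(u,v)=\varphi_\lambda\ne0$. Thus $\nabla^2\psi_\lambda$ is positive definite. The last claim follows because $x\mapsto(u(x),v(x))$ is affine and injective on $B$. ∎

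Such examples are exceptional.

**Theorem 2** *Let $n\ge3$, $F\in C^2$ and $G(x)=x$. For almost every $(A,q)\in\mathbb R^{n\times n}\times\mathbb R^n$, no nonsolution of the NCP defined by $F(x)+Ax+q$ is stationary for two different values of $\lambda\in(0,4)$.*

*Proof* We first show that, at a violated pair with $v\ne0$, the gradients $\nabla\varphi_\lambda$ for different $\lambda$ are not parallel. By (1),
$$-v\,\frac{\partial_u\varphi_\lambda}{\partial_v\varphi_\lambda}=u+\frac{R-u}{\delta}.$$
For $u\ge0$, the last fraction equals $(v^2-u^2)/(R+u)$. It is strictly monotone in $\delta$ because $v^2\ne u^2$. For $u<0$, it is the sum of the strictly decreasing functions $R/\delta$ and $|u|/\delta$.

For $(a,x)\in\mathbb R^{2n}$, let $P_\lambda$ and $Q_\lambda$ have components $\partial_a\psi_\lambda(a_i,x_i)$ and $\partial_b\psi_\lambda(a_i,x_i)$. Consider the semialgebraic set $\mathcal B$ of all $(a,x,M,\lambda,\lambda')$ such that $\lambda\ne\lambda'$, some pair $(a_i,x_i)$ is violated, and
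$$M^TP_\lambda+Q_\lambda=M^TP_{\lambda'}+Q_{\lambda'}=0.$$

Where $P_\lambda$ and $P_{\lambda'}$ are independent, these are $2n$ independent linear conditions on $M$. That part of $\mathcal B$ has dimension at most $(2n+2)+(n^2-2n)=n^2+2$.

On the remaining part, $P_\lambda\ne0$ by Lemma 1(b). Hence $P_{\lambda'}=cP_\lambda$ for some $c$, and then $Q_{\lambda'}=cQ_\lambda$. By the first paragraph, each pair $(a_i,x_i)$ is complementary or lies on the diagonal. So $(a,x)$ ranges over a set of dimension at most $n$, and $M$ satisfies $n$ independent conditions. The dimension is again at most $n^2+2$.

Thus $\mathcal B$ is a finite union of manifolds of dimension at most $n^2+2<n^2+n$ [12]. Every exceptional $(A,q)$ lies in its image under the $C^1$ map given by $A=M-F'(x)$ and $q=a-F(x)-Ax$. This image has measure zero. ∎

Theorem 1 also has a global consequence, analogous to the absence of spurious valleys studied for neural networks in [13]. Given $\Lambda\subset(0,4)$, a *descent path* is a finite concatenation of $C^1$ arcs, on each of which some $\Psi_\lambda$ with $\lambda\in\Lambda$ is strictly decreasing.

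**Theorem 3** *Let $n\ge2$ and $|\Lambda|\ge2n+3$. Suppose that the problem is solvable, that $U$ is everywhere nonsingular, and that $\Psi_\lambda$ has bounded level sets for some $\lambda\in\Lambda$. Then, for every $x_0$, the closure of the set of points reached from $x_0$ by descent paths contains a solution.*

*Proof* Let $\mathcal R$ be the reached set, including $x_0$, and let $C$ be its closure. Suppose that $C$ contains no solution. Then $C\ne\mathbb R^n$, so its boundary $\Sigma$ is nonempty.

Let $y\in\Sigma$, and take any $\lambda\in\Lambda$ with $\nabla\Psi_\lambda(y)\ne0$. There is at least one, by Theorem 1(a). Choose a $C^1$ chart that maps a neighborhood $W$ of $y$ onto an open cube and has $\Psi_\lambda$ as its first coordinate. Segments in this chart show that, together with any point of $\mathcal R\cap W$, the set $\mathcal R$ contains all points of $W$ where $\Psi_\lambda$ is smaller. Hence
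$$C\cap W=\{x\in W:\Psi_\lambda(x)\le c\},\qquad c=\sup_{\mathcal R\cap W}\Psi_\lambda .$$
Since $y$ is a boundary point, $c=\Psi_\lambda(y)$.

It follows that $\Sigma$ is a closed embedded $C^1$ hypersurface. At each of its points, every $\nabla\Psi_\lambda$ with $\lambda\in\Lambda$ is normal to $\Sigma$ or zero. All these functions are therefore constant on a connected component $\Sigma_0$ of $\Sigma$, and $\Sigma_0$ is compact.

Let $y$ maximize $u_1-u_2$ on $\Sigma_0$. The nonzero vector $\nabla u_1(y)-\nabla u_2(y)$ spans the normal line at $y$. It is orthogonal to $\xi=U(y)^{-1}(1,\dots,1)^T$. Thus $\nabla\Psi_\lambda(y)^T\xi=0$ for all $\lambda\in\Lambda$, contrary to Theorem 1(a). ∎

By Proposition 1, the conclusion fails for every nonempty $\Lambda$ with at most $n$ elements.

We close the section with the two ends of the parameter interval, where the experiments of [3] showed the best performance.

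**Proposition 2** *Let $X\subset\mathbb R^n$ be compact.*

(a) *Suppose that the S-condition holds on $X$, and that the $P_0$ condition holds on a neighborhood of $\{x:F(x)+G(x)\ge0\}$. Then $\Psi_\lambda$ has no spurious stationary point in $X$ for all $\lambda<4$ close enough to $4$.*

(b) *Suppose that, at each point of $X$, every matrix of the following form is nonsingular: row $i$ is $\nabla F_i^T$ if $F_i<G_i$, is $\nabla G_i^T$ if $F_i>G_i$, and is a convex combination of the two if $F_i=G_i$. Then the same conclusion holds for all small $\lambda>0$.*

*Proof* If the conclusion fails, there are spurious stationary points $x_l\to\bar x\in X$ of $\Psi_{\lambda_l}$, with $\lambda_l\to4$ in (a) and $\lambda_l\to0$ in (b).

(a) Lemma 1(a) gives $U(\bar x)^T\min(u(\bar x),0)=0$. Every index with $u_i(\bar x)<0$ is violated, so the S-condition forces $u(\bar x)\ge0$. Hence the $P_0$ condition holds at $x_l$ for large $l$. This contradicts Lemma 1(c).

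(b) Form the matrix with rows $\partial_a\varphi_{\lambda_l}\nabla F_i^T+\partial_b\varphi_{\lambda_l}\nabla G_i^T$ at $x_l$, taking both weights equal to $-1$ if $F_i=G_i=0$. It has the nonzero left null vector $\Phi_{\lambda_l}(x_l)$. Divide each row by the sum of its weights, which gives a convex combination, and pass to a convergent subsequence. If $v_i(\bar x)\ne0$, then (1) shows that row $i$ tends to the gradient of the smaller of $F_i$ and $G_i$. The limit is a singular matrix of the excluded form. ∎

## 4 Algorithm and convergence results

The iteration below is that of [1–3], with a parameter that may change at each step. It stops only at a solution.

**Algorithm 1** Choose $x_0$, $\rho>0$, $p>2$ and $\sigma\in(0,1/2)$. For $k=0,1,\dots$:

1. If $x_k$ is a solution, stop. Otherwise choose $\lambda_k\in(0,4)$.
2. Take $H_k\in\partial_B\Phi_{\lambda_k}(x_k)$ and solve $H_kd_k=-\Phi_{\lambda_k}(x_k)$.
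3. If the system has no solution, or if $\nabla\Psi_{\lambda_k}(x_k)^Td_k>-\rho\|d_k\|^p$, set $d_k=-\nabla\Psi_{\lambda_k}(x_k)$.
4. Set $x_{k+1}=x_k+t_kd_k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with
$$\Psi_{\lambda_k}(x_k+td_k)\le\Psi_{\lambda_k}(x_k)+\sigma t\,\nabla\Psi_{\lambda_k}(x_k)^Td_k.$$

From now on, we consider infinite sequences. A Newton direction has slope $-\|\Phi_{\lambda_k}(x_k)\|^2$. It is therefore retained exactly when
$$\rho\|d_k\|^p\le\|\Phi_{\lambda_k}(x_k)\|^2. \tag{3}$$
The usual Armijo argument is locally uniform in the parameter.

**Lemma 5** *Suppose that $(x_k,\lambda_k)\to(\bar x,\bar\lambda)$ along a subsequence, with $\bar\lambda\in(0,4)$ and $\nabla\Psi_{\bar\lambda}(\bar x)\ne0$. Along this subsequence, both $\|x_{k+1}-x_k\|$ and $\Psi_{\lambda_k}(x_k)-\Psi_{\lambda_k}(x_{k+1})$ are eventually bounded away from zero.*

*Proof* The directions are bounded, by (3) and Lemma 1(a). Their slopes equal $-\|\Phi_{\lambda_k}(x_k)\|^2$ or $-\|\nabla\Psi_{\lambda_k}(x_k)\|^2$, and so are eventually below a negative constant. In particular, $\|d_k\|$ is bounded away from zero.

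By joint continuity of the gradient, there is $\bar t\in(0,1]$ such that, for large $k$,
$$\nabla\Psi_{\lambda_k}(x_k+td_k)^Td_k\le\sigma\nabla\Psi_{\lambda_k}(x_k)^Td_k\qquad(0\le t\le\bar t).$$
Hence $t_k\ge\bar t/2$, and both claims follow. ∎

**Theorem 4** *Let $\{x_k\}$ be generated by Algorithm 1, and let the S-condition hold at $\bar x$. Put $N=2n+3$; if $U(\bar x)$ is nonsingular, $N=n+4$ may be used instead. Then $\bar x$ is a solution in each of the following cases.*

(a) *$x_k\to\bar x$, and $\{\lambda_k\}$ has at least $N$ cluster points in $(0,4)$.*

(b) *$\bar x$ is an accumulation point, $x_{k+1}-x_k\to0$, and $\{\lambda_k\}$ is periodic with at least $N$ distinct values.*

*Proof* In either case there are $N$ values $\bar\lambda$ for which $(x_k,\lambda_k)\to(\bar x,\bar\lambda)$ along a subsequence. Since the steps tend to zero, Lemma 5 shows that $\bar x$ is stationary for all of them. Apply Theorem 1. ∎

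The parameters may be chosen adaptively. If they are drawn independently and uniformly from an interval, the requirement in (a) holds almost surely. For the generic problems of Theorem 2, the same proof works with $N=2$ and without the S-condition.

Multiplying $F$ by a positive number does not change the solutions. This lets us remove the assumption on $F$.

**Corollary 1** *Let $(\lambda_k,\gamma_k)$ run cyclically through $\Lambda\times\Gamma$, where $\Lambda\subset(0,4)$ has $n+4$ elements and $\Gamma\subset(0,\infty)$ has $n+1$ elements. Apply iteration $k$ of Algorithm 1 to GCP$(\gamma_kF,G)$. If $x_{k+1}-x_k\to0$, then every accumulation point at which $G'$ is nonsingular is a solution. In particular, for any NCP with $F\in C^1$, the sequence can converge only to a solution.*

*Proof* At such a point $\bar x$, the polynomial $\det(\gamma F'(\bar x)+G'(\bar x))$ is nonzero and has degree at most $n$. Choose $\gamma\in\Gamma$ that is not a root. Argue as in Theorem 4(b), using the iterations with $\gamma_k=\gamma$. ∎

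A prescribed sequence with few cluster points does not give this protection.

**Theorem 5** *Let $\{\lambda_k\}$ be a prescribed sequence in a compact subinterval of $(0,4)$, with at most $n$ cluster points. There is a uniquely solvable $C^\infty$ problem on $\mathbb R^n$, with constant nonsingular $U$, for which Algorithm 1 converges to a nonsolution from an open set of starting points.*

*Proof* Take the problem of Proposition 1 for $n$ values that include the cluster points. On $B$, for all parameters in the subinterval, we have $mI\preceq\nabla^2\Psi_\lambda\preceq LI$ with $m>0$. Moreover, $\epsilon_k:=\|\nabla\Psi_{\lambda_k}(\bar x)\|\to0$.

Apply the algorithm to $(\omega F,\omega G)$ with small $\omega>0$. On $B$, the Newton directions do not depend on $\omega$, and their norms are bounded away from zero because $B$ contains no solution. The right side of (3) is $O(\omega^2)$. Thus the algorithm uses $d_k=-\omega^2\nabla\Psi_{\lambda_k}(x_k)$ on $B$.

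Put $r_k=\|x_k-\bar x\|$. If $r_k\le1/4$ and $\omega$ is small, the unit step stays in $B$. It is accepted when $\omega^2L\le1$, and then
$$r_{k+1}\le(1-m\omega^2)r_k+\omega^2\epsilon_k.$$
Choose $k_0$ with $\epsilon_k\le m/4$ for $k\ge k_0$, and require also $\omega^2\sum_{k<k_0}\epsilon_k\le1/8$. If $r_0<1/8$, induction gives $r_k\le1/4$ for every $k$. The recursion then yields $r_k\to0$. ∎

Changing the merit function at every step gives up monotone descent. The following rule changes it only when progress stalls.

**Switching rule.** Fix a finite or countable set $\Lambda\subset(0,4)$, a sequence $\{\mu_j\}$ in $\Lambda$ that takes each value infinitely often, and positive numbers $\eta_j\to0$. Start with $j=0$. At iteration $k$, use $\lambda_k=\mu_j$. Afterwards, increase $j$ by one if
$$\|\nabla\Psi_{\lambda_k}(x_k)\|\le\eta_j\|\Phi_{\lambda_k}(x_k)\|. \tag{4}$$

**Theorem 6** *Let $\{x_k\}$ be generated by Algorithm 1 with the switching rule.*

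(a) *If $|\Lambda|\ge2n+3$ and $\{x_k\}$ converges to a point that satisfies the S-condition, then this point is a solution.*

(b) *If $\{x_k\}$ is bounded, then some accumulation point is a solution under any one of the following assumptions:*

- (i) *for some $\lambda\in\Lambda$, no accumulation point is a spurious stationary point of $\Psi_\lambda$;*
- (ii) *$\sup\Lambda=4$, the S-condition holds everywhere, and the $P_0$ condition holds on a neighborhood of $\{F+G\ge0\}$;*
- (iii) *$\inf\Lambda=0$, and the nonsingularity assumption of Proposition 2(b) holds everywhere.*

(c) *In the setting of (b), suppose also that every solution is BD-regular for every $\lambda\in\Lambda$. Then there are only finitely many switches, and $\{x_k\}$ converges q-superlinearly to a solution. The rate is q-quadratic if $F'$ and $G'$ are locally Lipschitz.*

*Proof* First suppose that there are finitely many switches, with final values $\lambda$ and $\eta$. Then $\Psi_\lambda(x_k)$ is eventually nonincreasing, so its decrements tend to zero. By Lemma 5, every accumulation point is stationary. Since (4) eventually fails,
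$$\|\Phi_\lambda(x_k)\|<\eta^{-1}\|\nabla\Psi_\lambda(x_k)\|.$$
Hence every accumulation point is a solution. It remains to prove (a) and (b) when there are infinitely many switches.

(a) Every element of $\Lambda$ is then a cluster point of $\{\lambda_k\}$, so Theorem 4(a) applies.

(b) Apply Proposition 2 to the closure of $\{x_k\}$. It shows that (ii) and (iii) each imply (i). Let $\lambda$ be as in (i). Inequality (4) holds with $\lambda_k=\lambda$ for infinitely many $j$. The corresponding iterates accumulate at a stationary point $x_*$ of $\Psi_\lambda$, and $x_*$ is a solution by (i).

(c) Suppose that there are infinitely many switches, and take $\lambda$ and $x_*$ as in (b). By Lemmas 1(a) and 2, there is $c>0$ with $\|\nabla\Psi_\lambda\|\ge c\|\Phi_\lambda\|$ near $x_*$. This contradicts (4) once $\eta_j<c$.

So the parameter is eventually a constant $\lambda$, and some accumulation point $x_*$ is a BD-regular solution. By Lemma 2, for $x$ near $x_*$ the Newton direction satisfies
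$$\|d\|=O(\|\Phi_\lambda(x)\|),\qquad \|x+d-x_*\|=o(\|d\|).$$
The first estimate gives (3), since $p>2$. The second gives $\Psi_\lambda(x+d)\le(1-2\sigma)\Psi_\lambda(x)$, so the unit step is accepted. Once an iterate is close enough to $x_*$, all later steps are therefore full Newton steps. Lemma 2 gives convergence and the rates. ∎

A dense set $\Lambda$ meets all the requirements on $\Lambda$ at once. In particular, suppose that some unknown subinterval of parameters is free of spurious stationary points. Then every bounded sequence generated with a dense $\Lambda$ accumulates at a solution.

## 5 Examples

### 5.1 Example 1: every fixed parameter fails, and the switching rule succeeds

Let $n=1$ and
$$u(x)=x,\qquad v(x)=\begin{cases}\sin x\,\sin(x^4),&x<0,\\0,&x\ge0.\end{cases}$$
The only solution is $0$. It is BD-regular, since $\partial_B\Phi_\lambda(0)=\{-1\pm\sqrt\tau\}$.

*Fixed parameter.* Fix any $\lambda\in(0,4)$. For $x<0$, we have $\Phi_\lambda>0$ and
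$$\Phi_\lambda'=\frac{\tau x+\delta vv'-R}{R},\qquad R\le|x|+1.$$
There are points $x\to-\infty$ with $\sin^2x\ge1/2$ and $\sin(2x^4)=-1$. At these points $vv'\ge|x|^3-1$, so eventually $\Phi_\lambda'>0$. Since $\Phi_\lambda\to\infty$ as $x\to-\infty$, it has a local minimizer $\bar x<0$. By analyticity, $\bar x$ is an isolated stationary point.

Near $\bar x$, the Newton direction violates (3) or does not exist, and the gradient steps are arbitrarily short. A sufficiently small component of a level set around $\bar x$ is therefore invariant. By Lemma 5, all sequences that start there converge to $\bar x$. Thus every fixed $\lambda$ gives a false limit from an open set of starting points.

*Switching rule.* Let $\sup\Lambda=4$. Assumption (ii) of Theorem 6 holds, because $U=1$, and $F'=(1+v')/2$ and $G'=(1-v')/2$ are positive near $[0,\infty)$.

To prove boundedness, choose a positive multiple $L$ of $\pi$ with $L\ge|x_0|$. On $[-L,0]$, we have $|v(x)|\le L-|x|$. Hence, for every $\lambda$,
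$$\Phi_\lambda(x)\le(1+\sqrt\tau)L<\Phi_\lambda(y)\qquad(y<-L\le x\le0).$$
No step from $[-L,0]$ can therefore pass $-L$. By (1) and (3), these steps are bounded uniformly in $\lambda$. From $x>0$, the direction is $-x$ or $-(1-\sqrt\tau)^2x$, and the next iterate lies in $[0,x]$. So the sequence is bounded.

By Theorem 6, from every starting point the method either stops at $0$ or converges to $0$ q-quadratically.

### 5.2 Example 2: convergence cannot be guaranteed in general

Let $w:\mathbb R\to\mathbb R$ be smooth and bounded, with $w(s)=2s+2$ on $[-4,4]$. For any $n$, put
$$u_i(x)=\omega x_i,\qquad v_i(x)=\omega w(x_i),\qquad \omega>0.$$
Here $U=\omega I$ and the level sets are bounded. The problem is solvable, because $s-|w(s)|$ changes sign on $(4,\infty)$.

On $X=[-3,3]^n$, all components of $\Phi_\lambda$ are positive. The derivative of component $i$ at $x_i=s$ is
$$\omega\left(\frac{s+\delta(3s+4)}{\sqrt{s^2+\delta(3s^2+8s+4)}}-1\right).$$
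On $[-3,-2]$ it is negative, since the numerator is negative. On $[2,3]$ it is positive, since the numerator is positive and its square exceeds the radicand by $\delta(3s^2-4)+\delta^2(3s+4)^2$.

Both the Newton direction and the negative gradient therefore point inward in every coordinate with $2\le|x_i|\le3$. For small $\omega$, (1) and (3) give $\|d_k\|\le1$ on $X$, uniformly in $\lambda$. Thus the solution-free set $X$ is invariant for every parameter strategy.

If $\{\lambda_k\}$ has at least $n+4$ cluster points in $(0,4)$, Theorem 4 shows that a sequence starting in $X$ does not converge at all. The example also shows that Algorithm 1 need not find the descent paths of Theorem 3.

## 6 Conclusions

For one Kanzow–Kleinmichel merit function, the Jacobian condition under which stationarity characterizes solutions is the $P_0$ condition. For the whole family, it is positive linear independence of the rows of $F'+G'$, and a number of parameter values linear in $n$ is necessary and sufficient. This gives a rigorous reason to vary $\lambda$ in the nonsmooth Newton method. Doing so excludes false limits under the weaker condition, and it solves from every starting point a problem on which each fixed value has false limits.

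Two questions remain open. The maximal number of stationary parameters in Theorem 1(b) is located only between $n$ and $n+3$. It would also be useful to find further classes of problems in which traps like that of Example 2 cannot occur.
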